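# A note on model inference with an incomplete refinement operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapiro's most general refinement operator $\rho_0$ avoids redundancy by refining only reduced clauses. Niblett showed that it fails to reach some reduced clauses, which invalidates the usual argument that the Model Inference System converges when it uses $\rho_0$. We ask whether the operator also misses any *models*.

We show that, for definite clauses over a finite language, it misses none. Every finite program has the same Herbrand models as a finite program of reduced clauses reachable by $\rho_0$, and the Model Inference System with the unmodified operator identifies every $h$-easy model in the limit. The cost is in length. For fixed function symbols, a program of length $n$ can be replaced by $2^{O(n^4\log n)}$ reachable clauses of length $O(n^4)$. Some programs of length $O(n)$, with $O(n)$ predicate symbols, have least Herbrand models which need $2^n$ reachable clauses in the same language.

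## 1 Introduction

The Model Inference System (MIS) of Shapiro [11] searches for axioms by refining the clauses it has refuted. Its convergence proof assumes that the refinement operator is complete for the hypothesis language. The operator $\rho_0$, proposed for the general case, is not complete. This was shown by Niblett [9] and by van der Laag and Nienhuys-Cheng [4]. Niblett observed that the obstacle is common to operators which add one literal at a time and keep clauses reduced. He concluded that top down learning appears to need either redundant hypotheses or a restricted language.

The known remedies change the operator. Laird's operator [6] and Niblett's $\rho_1$ admit non-reduced clauses, while the operator of [4] relies on inverse reduction and may add several literals in one step. Later work showed that no operator for unrestricted clauses is at once locally finite, complete and proper [5], and studied weaker combinations of properties [1]. In these results completeness means reaching a given clause, or an equivalent one.

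Model inference asks for less. Any finite axiomatization of the model will do, so a missing clause matters only if no finite set of reachable clauses can replace it. We know of no earlier treatment of this question. We prove that a replacement always exists, with no new symbols and no increase in the height of proofs. We also prove that it may have to be exponentially large.

### 1.1 Organization of this note

Sections 2 and 3 fix the definitions, and Section 4 gives a sufficient condition for a clause to be reachable. The main construction is in Section 5: between a clause and any of its ground instances lies a reachable clause whose length does not depend on the instance. Section 6 applies this to axiomatization and to MIS. The lower bound is proved in Section 7, and Section 8 discusses what the results mean for top down learning.

## 2 Clauses and refinement

The language has finitely many predicate and function symbols, including at least one constant. Constants count as function symbols. A *clause* is a definite clause $H\leftarrow B$, regarded as a set of literals, or the empty clause $\square$. Alphabetic variants are identified, and a *program* is a finite set of definite clauses. If $C=H\leftarrow B$, we write $C\wedge P$ for $H\leftarrow B\wedge P$.

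We say that $C$ *subsumes* $D$, written $C\le D$, if $C\sigma\subseteq D$ for some substitution $\sigma$. An atom subsumes each of its instances. A clause is *reduced* if it subsumes no proper subset of itself. A substitution $\theta$ *decreases* $C$ if $C\theta$ has fewer literals than $C$.

The *length* of a clause or program is its number of symbol occurrences. The *size* of a clause is its length minus its number of distinct variables. There are finitely many clauses of each size. The *weight* $w(t)$ of a term or atom is its number of function symbol occurrences. Substitution never lowers weight, and a proper subterm weighs less than the whole term.

An atom $Q$ is *more general than $P$ with respect to $C$* if $Q\eta=P$ and $C\eta=C$ for some $\eta$. It is *strictly* more general if the converse fails. We take Shapiro's operator in the form given in [9].

**Definition 1** *The refinements of $\square$ are the unit clauses $p(X_1,\dots,X_r)\leftarrow$ with distinct variables. For a reduced definite clause $C$, the set $\rho_0(C)$ consists of:*

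1. *the clauses $C\{V/U\}$, where $U,V$ are distinct variables of $C$ and the substitution does not decrease $C$;*
2. *the clauses $C\{f(X_1,\dots,X_r)/U\}$, where $U$ occurs in $C$, the $X_i$ are distinct fresh variables, and the substitution does not decrease $C$;*
3. *the reduced clauses $C\wedge P$, with $P$ not already in the body, such that $C\wedge Q$ is not reduced for any $Q$ strictly more general than $P$ with respect to $C$.*

Each step increases size. A clause is *reachable* if a chain of such steps leads to it from $\square$. Every clause on the chain subsumes the last one.

## 3 The model inference problem

The observations are the ground atoms, and a model $M$ is identified with the set of ground atoms true in it. For a program $\Sigma$ and a set $I$ of ground atoms, let $\Gamma_\Sigma(I)$ be the set of heads of those ground instances of clauses in $\Sigma$ whose bodies lie in $I$. This is the immediate consequence operator, and it determines the Herbrand models of $\Sigma$. We write $\Sigma\vdash_\ell\alpha$ if $\alpha\in\Gamma_\Sigma^\ell(\emptyset)$, that is, if $\alpha$ has a proof of height at most $\ell$.

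A program *axiomatizes* $M$ if it is true in $M$ and derives every atom of $M$. Equivalently, $M$ is its least Herbrand model. For a total recursive function $h$, the model is *$h$-easy* if it has an axiomatization $\Sigma$ with $\Sigma\vdash_{h(\alpha)}\alpha$ for all $\alpha\in M$.

MIS reads an enumeration of all ground atoms with their truth values, and has an oracle for $M$. We use the following version of the algorithm in [11]. The conjecture $T$ starts empty, and $\square$ starts as refuted. After reading the $r$th fact, MIS repeats these two steps until neither applies.

- If $T\vdash_r\alpha$ for a false atom $\alpha$ already read, then $T$ is *too strong*. Contradiction backtracing follows the proof, using the oracle, to a clause of $T$ false in $M$. This clause is removed and marked as refuted.
- If $T\nvdash_{h(\alpha)}\alpha$ for a true atom $\alpha$ already read, then $T$ is *too weak*. Among the refinements of refuted clauses which have never been added to $T$, one of least size is added.

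MIS *identifies $M$ in the limit* if it reads every fact and $T$ eventually remains equal to an axiomatization of $M$.

## 4 Adding one atom at a time

The following lemma isolates a case in which Shapiro's plan of building a clause literal by literal succeeds. Its factorization of substitutions goes back to Reynolds [10].

**Lemma 1** *Let $P_1,\dots,P_m$ be distinct atoms. Put $E_j=H\leftarrow P_1\wedge\dots\wedge P_j$ for $0\le j\le m$, and $E_{m+1}=E_m$. Suppose that, for each $j\le m$, every substitution $\sigma$ with $E_j\sigma\subseteq E_{j+1}$ fixes all variables of $E_j$. Then $E_m$ is reduced and reachable.*

**Proof** The hypothesis makes every $E_j$ reduced. Fix $j<m$ and write $E=E_j$ and $P=P_{j+1}$. A substitution is *over $E$* if it fixes the variables of $E$. A *sketch* is an atom $Q$ with $Q\theta=P$ for some $\theta$ over $E$. No sketch is in the body of $E$, since it would then equal $P$.

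Suppose that $Q\theta=Q'$, where $Q'$ is a sketch and $\theta$ is over $E$. We can pass from $E\wedge Q$ to $E\wedge Q'$ by substitutions over $E$ of forms (1) and (2). If a variable $U$ of $Q$ has $U\theta=f(\dots)$, use (2) on $U$. Otherwise, if a variable $U$ of $Q$ outside $E$ has the same image as another variable $V$ of $E\wedge Q$, use (1). Update $\theta$ and repeat. The process stops, because (2) raises the weight, which is at most $w(Q')$, and (1) removes a variable. What remains of $\theta$ is a renaming. Every intermediate atom is a sketch, so no step decreases the clause. The same process reaches the unit clause $E_0$ from a refinement of $\square$.

Call a sketch *new* if no substitution over $E$ maps it into the body of $E$. The atom $P$ is new: such a substitution would map $E_{j+1}$ into itself, hence fix $P$, which is not in the body of $E$. A sketch obtained from a new sketch by a substitution over $E$ is also new.

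We claim that, for a sketch $Q$ with $Q\theta=P$, the clause $E\wedge Q$ is reduced exactly when $Q$ is new. One direction is immediate. For the other, suppose $\sigma$ maps $E\wedge Q$ onto a proper subset. Then $E\sigma\theta\subseteq E_{j+1}$, so $\sigma\theta$ is over $E$. If $\sigma$ sent a body atom of $E$ to $Q$, that atom would equal $P$. Therefore $E\sigma\subseteq E$, and $\sigma$ is over $E$. Since the image is a proper subset, $Q\sigma$ lies in the body of $E$, and $Q$ is not new.

Now choose a new sketch $Q$ for which $E\wedge Q$ has least size. Let $Y$ be strictly more general than $Q$ with respect to $E$, by a substitution $\eta$. As $E\eta=E$, this substitution is over $E$, and $Y$ is a sketch. At least one step of the process above separates $E\wedge Y$ from $E\wedge Q$, so the former has smaller size. Hence $Y$ is not new and $E\wedge Y$ is not reduced.

Thus $E\wedge Q\in\rho_0(E)$ by (3). The process now leads from $E\wedge Q$ to $E_{j+1}$ through reduced clauses, and the lemma follows by induction. ■

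## 5 Reachable clauses above a ground instance

**Theorem 1** *Let $C$ be a definite clause of length $n$ and let $C\gamma$ be a ground instance. There is a reduced reachable clause $D$ with*
$$C\le D\le C\gamma$$
*which has at most $n$ literals, each of weight $O(n^3)$.*

The idea is to hold the variables in place before adding the atoms of $C$. Variables with small values are replaced by those values. The others receive *pins*, which are extra atoms generalizing atoms of $C\gamma$. For example, the atoms $p(s^a(X),s^{W-a}(Y))$ for different $a$ do not subsume one another. If $W$ is large, they do not subsume the original atoms either.

A *truncation* of a ground term or atom is obtained by replacing some disjoint subterms by distinct fresh variables. A ground term $t$ has truncations of every weight from $0$ to $w(t)$, since its symbols can be restored one at a time from the top. Those of weight less than $w(t)$ contain a variable.

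**Proof** We construct $D$ and then apply Lemma 1.

*Thresholds.* Put $k=n(n+1)$ and $R=2kn$. There are fewer than $n$ body atoms. We can therefore choose an integer $W$, with $2R<W\le 3R+n$, such that no body atom $L$ of $C$ has $W\le w(L\gamma)\le W+2k$. Call $L$ *light* if $w(L\gamma)<W$, and *heavy* otherwise.

For a variable $x$ of $C$ put $\mathrm{in}(x)=w(x\gamma)$. Call $x$ *long* if $\mathrm{in}(x)>2k$. If $x$ is not in the head, choose a body atom $L_x$ containing $x$ with $w(L_x\gamma)$ greatest, and put $\mathrm{out}(x)=w(L_x\gamma)-\mathrm{in}(x)$. Then
$$w(L\gamma)-\mathrm{in}(x)\le \mathrm{out}(x)\quad\text{for every body atom $L$ containing $x$.}\tag{$*$}$$

We define a term $t_x$ for each variable. For head variables, $t_x=x$. For a variable not in the head, put $t_x=x\gamma$ if $x$ is not long or $L_x$ is light. Each remaining variable is called *dominant* if $\mathrm{out}(x)\le R$, and *balanced* if $\mathrm{out}(x)>R$. For both kinds,
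$$\mathrm{in}(x)+\mathrm{out}(x)>W+2k.$$

*Dominant variables.* List these as $x_1,x_2,\dots$; there are fewer than $n$. Each has $\mathrm{in}(x_i)>R$. By $(*)$, a body atom therefore contains at most one occurrence of a dominant variable.

Let $t_i=t_{x_i}$ be a truncation of $x_i\gamma$ of weight $W+i-\mathrm{out}(x_i)$. This number is positive and less than $\mathrm{in}(x_i)$, so $t_i$ exists and contains a variable. For a body atom $L$ containing $x_i$, obtain $L^+$ by putting $t_i$ for $x_i$ and applying $\gamma$ to the other variables. By $(*)$, $w(L^+)\le W+i$. The pin of $x_i$ is $\pi_i=L_{x_i}^+$. It has weight exactly $W+i$ and is ground outside $t_i$.

*Balanced variables.* We treat these one after another. Fix an occurrence of $x$ in $L_x$, at position $p$, and let $a_0=\max(0,W-\mathrm{out}(x))$. Every integer $a$ with $a_0\le a\le a_0+k$ satisfies
$$a<\mathrm{in}(x)-k\qquad\text{and}\qquad n\le W-a\le\mathrm{out}(x).$$
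The first inequality uses $\mathrm{in}(x)>2k$ and $\mathrm{in}(x)+\mathrm{out}(x)>W+2k$. The others use $W-a_0=\min(W,\mathrm{out}(x))>R$.

Fewer than $n$ symbols lie above $p$. So there is a truncation $Q(a)$ of $L_x\gamma$ which has a subterm of weight $a$ at $p$, and weight $W-a$ outside that subterm.

Suppose $Q(a)$ subsumes an atom $L^+$. Then $L^+$ has a subterm at $p$, of weight $a'$ say. Comparing weights inside and outside $p$ gives $a\le a'$ and $W-a\le W+n-a'$. Thus each $L^+$ is subsumed by $Q(a)$ for at most $n+1$ values of $a$.

Suppose next that $Q(a)$ subsumes, or is subsumed by, the pin of an earlier balanced variable. Both atoms have weight $W$, so the substitution replaces variables by variables. The earlier pin then has a subterm of weight $a$ at $p$, which determines $a$.

The body atoms and variables of $C$ together number fewer than $n$. Hence fewer than $n(n+1)=k$ values of $a$ are excluded in these two ways. Choose another value, take $Q(a)$ as the pin of $x$, and let $t_x$ be its subterm at $p$.

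*Weights of the original atoms.* Let $\theta$ substitute $t_x$ for each $x$. We claim that $w(L\theta)<W$ for every body atom $L$ with no dominant variable. This is clear if $L$ is light.

If $L$ is heavy, each of its long variables $y$ is a head variable or is balanced. In both cases $w(t_y)<\mathrm{in}(y)-k$. If every balanced variable $x$ of $L$ has $\mathrm{out}(x)\ge W$, then each has $w(t_x)\le k$, and $w(L\theta)\le 2k(n-1)<W$.

Otherwise take an occurrence in $L$ of a balanced $x$ with $\mathrm{out}(x)<W$, so that
$$w(t_x)\le W-\mathrm{out}(x)+k.$$
It suffices to show that the weight of $L\theta$ outside this occurrence is less than $\mathrm{out}(x)-k$. If $L$ has another occurrence of a long variable, this follows from $(*)$, because $\theta$ saves more than $k$ there. If not, the weight in question is at most $2k(n-1)=R-2k<\mathrm{out}(x)-k$. The claim is proved.

*The clause.* Let $D'$ have the head of $C$ and the following body atoms, in this order and without repetitions:

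- the pins of the balanced variables;
- the atoms $L\theta$, for body atoms $L$ with no dominant variable;
- *blocks* $B_1,B_2,\dots$, where $B_i$ consists of $\pi_i$ followed by the atoms $L\theta$ for body atoms $L$ containing $x_i$.

Each atom of $B_i$ subsumes some $L^+$ and has weight at most $W+i$. It contains $t_i$ once, and the variables of $t_i$ occur nowhere in $D'$ except in these copies of $t_i$.

We have $C\theta\subseteq D'$. Undoing the truncations and applying $\gamma$ to the head variables shows that $D'\le C\gamma$.

As long as some block $B_i$ can be mapped into the other remaining body atoms by a substitution which moves only variables of $t_i$, delete that block. Such a substitution fixes the rest of the clause, so the final clause $D$ satisfies $C\le D\le C\gamma$. Besides the head, it has at most one literal for each body atom and each variable of $C$. All its weights are at most $W+n=O(n^3)$.

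*Reachability.* Let the $E_j$ be the initial segments of $D$, as in Lemma 1, and suppose $E_j\sigma\subseteq E_{j+1}$. The head must map to itself, so $\sigma$ fixes the head variables.

Consider the pin of a balanced variable in $E_j$. It cannot map to an atom of weight less than $W$. By the choice of $a$, it cannot map into a block or to the pin of another balanced variable. So it maps to itself. Since these pins come first, $\sigma$ fixes all variables of $E_j$ except possibly those of the terms $t_i$.

Suppose a variable of $t_i$ occurs in $E_j$. Then $\pi_i$ is in $E_j$. Its image has weight at least $W+i$, and so lies in a block $B_l$ with $l\ge i$. As $\pi_i$ is ground outside $t_i$, the term $t_i\sigma$ contains all variables of $t_l$.

If $l>i$, the whole of $B_i$ is in $E_j$. Every atom of $B_i\sigma$ contains $t_i\sigma$, hence a variable of $t_l$, and therefore belongs to $B_l$. On $B_i$ the substitution moves only variables of $t_i$. Thus $B_i$ would have been deleted, a contradiction.

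So $l=i$. Then $w(\pi_i\sigma)\le W+i$, which forces $w(t_i\sigma)=w(t_i)$. In the atom $\pi_i\sigma\in B_i$, the occurrences of $t_i\sigma$ and of $t_i$ share an occurrence of a variable, so one is a subterm of the other. Their weights agree, so $t_i\sigma=t_i$.

Hence $\sigma$ fixes every variable of $E_j$, and Lemma 1 applies. ■

## 6 Model inference with Shapiro's operator

The bound in Theorem 1 does not depend on $\gamma$, so finitely many clauses serve for all ground instances. Covering a Herbrand universe by finitely many patterns is a familiar device (see [7]). The pins allow the covering clauses to be reachable.

**Theorem 2** *For every program $\Sigma$ there is a program $\Sigma'$ of reduced reachable clauses, in the same language, with $\Gamma_{\Sigma'}=\Gamma_\Sigma$. In particular the two programs have the same Herbrand models, and derive the same ground atoms at the same heights. If the function symbols are fixed and $\Sigma$ has length $n$, then $\Sigma'$ can be chosen to have $2^{O(n^4\log n)}$ clauses, each of length $O(n^4)$.*

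**Proof** Let $\Sigma'$ contain one clause given by Theorem 1 for each ground instance of each clause of $\Sigma$. These clauses use only predicates of $\Sigma$, which number at most $n$ and have arity less than $n$. Each clause has at most $n$ atoms of weight $O(n^3)$, and hence has length $O(n^4)$. Up to variants there are $2^{O(n^4\log n)}$ such clauses.

Each member of $\Sigma'$ is subsumed by a member of $\Sigma$, so $\Gamma_{\Sigma'}(I)\subseteq\Gamma_\Sigma(I)$ for all $I$. Each ground instance of a member of $\Sigma$ is subsumed by a member of $\Sigma'$, which gives the reverse inclusion. ■

We can now run Shapiro's convergence argument without its completeness assumption.

**Theorem 3** *For every total recursive $h$, MIS with $\rho_0$ identifies every $h$-easy model in the limit.*

**Proof** By Theorem 2, an $h$-easy model $M$ has an axiomatization $\Sigma'$ by reachable clauses with $\Sigma'\vdash_{h(\alpha)}\alpha$ for all $\alpha\in M$. Fix a chain from $\square$ to each member of $\Sigma'$. If $T$ contains a clause from each of these finitely many chains, then every member of $\Sigma'$ is subsumed by one of $T$, and $T$ is not too weak.

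The last clause of each chain is true, and is never refuted. At any time, the first unrefuted clause of a chain is a refinement of a refuted clause. It is either in $T$ or has never been added. So whenever $T$ is too weak there is a clause to add.

Suppose there are infinitely many additions. On each chain take the first clause which is never refuted. Its predecessor is eventually refuted. There are finitely many clauses of each size, so the clause itself is eventually added, and it stays in $T$. Once this has happened for all chains there can be no more additions, a contradiction.

There are therefore finitely many additions and removals. Every fact is read, and $T$ reaches a final value. This value derives every true atom, as it is never too weak. If it derived a false atom, it would be too strong for large $r$. Thus its least Herbrand model is $M$. ■

## 7 The cost of avoiding redundancy

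The exponential growth in Theorem 2 cannot be avoided, even if we ask only for the same least Herbrand model.

**Theorem 4** *There is a fixed finite set of function symbols over which the following holds. For every $n\ge1$ there is a program $\Sigma_n$ of length $O(n)$, with $O(n)$ predicate symbols, such that every axiomatization of its least Herbrand model $M_n$ by reachable clauses of the same language has at least $2^n$ clauses.*

The proof combines two standard ideas: the folding of zigzag paths under graph homomorphisms [2], and the fooling set argument for equality of strings [3, 8].

**Proof** *The model.* The function symbols are constants $\mathit{nil}$ and $\mathit{dead}$, unary *letters* $0$ and $1$, and unary symbols $f_{c,j}$ for $c\in\{0,1\}$ and $0\le j\le6$. A *word* is a term built from letters and $\mathit{nil}$, read from the outside in. A *node* is either $\mathit{dead}$ or a term $f_{c,j}(v)$ with $v$ a word. Let
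$$Z=\{(0,1),(2,1),(2,3),(4,3),(4,5),(6,5)\}.$$
With $c,c'$ ranging over letters, $\Sigma_n$ consists of

$$\begin{array}{ll}
\mathit{word}(\mathit{nil})\leftarrow\qquad \mathit{word}(c(X))\leftarrow \mathit{word}(X)\\
\mathit{len}_0(\mathit{nil})\leftarrow\qquad \mathit{len}_{i+1}(c(X))\leftarrow \mathit{len}_i(X)&(0\le i<2n)\\
\mathit{at}_{c,1}(c(X))\leftarrow \mathit{word}(X)\\
\mathit{at}_{c,i+1}(c'(X))\leftarrow \mathit{at}_{c,i}(X)&(1\le i<2n)\\
\mathit{start}_i(X,f_{c,0}(X))\leftarrow \mathit{at}_{c,i}(X)\wedge \mathit{at}_{c,n+i}(X)&(1\le i\le n)\\
\mathit{start}_i(X,\mathit{dead})\leftarrow \mathit{word}(X)&(1\le i\le n)\\
e(\mathit{dead},\mathit{dead})\leftarrow\\
e(f_{c,j}(X),f_{c,l}(X))\leftarrow \mathit{word}(X)&((j,l)\in Z)\\
\mathit{end}(f_{c,6}(X))\leftarrow \mathit{word}(X)
\end{array}$$

together with
$$\mathit{sq}(X)\leftarrow \mathit{len}_{2n}(X)\wedge\bigwedge_{i=1}^n\Big(\mathit{start}_i(X,Y_{i,0})\wedge\bigwedge_{(j,l)\in Z}e(Y_{i,j},Y_{i,l})\wedge \mathit{end}(Y_{i,6})\Big).$$

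The length is $O(n)$. A zigzag which starts at $\mathit{dead}$ stays there, and cannot satisfy $\mathit{end}$. So $\mathit{sq}(u)$ is true exactly when $u$ is a word of length $2n$ with equal halves. We call these $2^n$ words *squares*.

Take an axiomatization of $M_n$ by reachable clauses. For each square $u$, the last step of a proof of $\mathit{sq}(u)$ of least height is a ground instance of an axiom. Its body is true and does not contain $\mathit{sq}(u)$. We show that distinct squares use distinct axioms.

Suppose instead that $u\ne u'$ use instances $D\alpha$ and $D\alpha'$ of one axiom $D$. Fix a chain leading to $D$. Composing the substitutions along the chain with $\alpha$ and with $\alpha'$ gives every atom and term on the chain a pair of ground values. The values of atoms are true in $M_n$.

In a true atom, each argument place takes only words or only nodes, and a node is never a proper subterm of an argument. So the two values of a term are both words or both nodes. A term whose values are nodes occurs only as a whole argument of a body atom.

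Call a pair of nodes *mixed, of level $j$*, if it is $(f_{c,j}(v),f_{c',j'}(v'))$ with $c\ne c'$. An argument with a mixed pair of values must be a variable. In an $e$-atom, either both arguments are mixed or neither is.

*A missing level.* We claim that some $\lambda\in\{2,3,4\}$ is the level of no mixed argument of $D$. Steps of forms (1) and (2) do not change the set of levels present.

Suppose a step from $E$ to $E\wedge P$ introduces a level in $\{2,3,4\}$. Mixed arguments of $\mathit{start}_i$ have level $0$, and those of $\mathit{end}$ have level $6$. Hence $P$ is an $e$-atom. Its argument $Y$ of the new level does not occur in $E$. Its other argument $Y'$ is a mixed variable of an adjacent level, between $1$ and $5$.

If $Y'$ occurs in $E$, it occurs in an $e$-atom. It occupies the same place there as in $P$, because even levels occupy the first place and odd levels the second. Substituting for $Y$ alone then maps $P$ to that atom, contrary to $E\wedge P$ being reduced.

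So neither variable occurs in $E$. Then $P$ can be mapped to any $e$-atom of $E$, and it follows that $E$ has none. Such a step occurs at most once on the chain, and introduces only two levels. This proves the claim.

*A false instance.* Write $u=yz$ and $u'=yz'$, where $z$ and $z'$ begin with different letters. The first difference between two squares is in the first half, so $z$ has length greater than $n$.

Define a map $\varphi$ on pairs of words. If $(v,v')=(y_1z,y_1z')$ for some string $y_1$, let $\varphi(v,v')$ be $v$ with the first letter of the suffix $z$ changed. Otherwise let $\varphi(v,v')=v$. The word $\varphi(v,v')$ has the length of $v$, and keeps every letter at which $v$ and $v'$ agree.

On a pair of nodes, let $\varphi$ be $\mathit{dead}$ if either node is $\mathit{dead}$, or if the pair is mixed of level less than $\lambda$. In all other cases put
$$\varphi(f_{c,j}(v),f_{c',j'}(v'))=f_{c,j}(\varphi(v,v')).$$

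We have $\varphi(g,g)=g$ for both constants $g$. We also have $\varphi(g(v),g(v'))=g(\varphi(v,v'))$ for every unary symbol $g$ and all words $v,v'$. Define $\beta$ by $X\beta=\varphi(X\alpha,X\alpha')$. By induction, $t\beta=\varphi(t\alpha,t\alpha')$ for every term $t$ of $D$. We check that each body atom of $D\beta$ is true.

- For $\mathit{word}$, $\mathit{len}_i$ and $\mathit{at}_{c,i}$, this follows from the properties of $\varphi$ on words.
- For $\mathit{start}_i$, the node is either sent to $\mathit{dead}$, or has values $f_{c,0}(v)$ and $f_{c,0}(v')$ with the same $c$. In the latter case $v$ and $v'$ both have $c$ at positions $i$ and $n+i$, and so does $\varphi(v,v')$.
- For $e$, either both arguments are sent to $\mathit{dead}$ or neither is, because mixed arguments have adjacent levels different from $\lambda$. In both cases the image is true.
- For $\mathit{end}$, neither value is $\mathit{dead}$, and a mixed pair has level $6>\lambda$. The image is $\mathit{end}(f_{c,6}(v))$ for some letter $c$ and word $v$.
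- For $\mathit{sq}$, the value under $\alpha$ is a square $v\ne u$. It cannot end in $z$, since it would then have the same second half as $u$. So $\varphi$ leaves it unchanged.

The head of $D\beta$ is $\mathit{sq}(\varphi(u,u'))$. Its argument is a square with exactly one letter changed, so the head is false. Thus $D$ is false in $M_n$, a contradiction. ■

## 8 Conclusion

A top down learner for definite programs over a finite language does not have to generate non-reduced clauses to be able to express every finitely axiomatizable model. Shapiro's original operator suffices, and his identification result holds for it although his completeness claim does not.

What redundancy provides is brevity. Niblett's complete operator $\rho_1$ reaches the clauses of $\Sigma_n$, whose total length is linear in $n$. Any learner confined to $\rho_0$ and to the same language needs $2^n$ clauses for that model, whatever its search strategy.

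We have not determined the exact growth between $2^{\Omega(n)}$ and $2^{O(n^4\log n)}$. Nor have we shown that the lower bound holds when the predicate symbols, as well as the function symbols, are fixed.
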